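# Adversarially Missing Labels: A Factor-Two Computational Threshold for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning a linear classifier in $d$ dimensions when an adversary may erase labels but never changes one. The benchmark $\mathrm{OPT}$ is the smallest error that can be guaranteed against every linear classifier that fits the revealed labels. Linear programming attains $2\cdot\mathrm{OPT}$ while ignoring the unlabeled examples. We prove that, unless NP = RP, no polynomial-time learner attains a smaller constant factor on all distributions. This holds even for improper learners that are given the distribution and the labeler's rule.

For standard Gaussian data, a fixed erasure rate $\eta\le 1/4$ and a fixed $\epsilon$, we give an algorithm with error $\mathrm{OPT}+2\epsilon$ that uses $d^{O(1+\eta^2/\epsilon^2)}$ examples and time. For $\epsilon\le\eta/100$, we show that statistical query learners need complexity $d^{\Omega(\eta^2/\epsilon^2)}$ to reach $\mathrm{OPT}+\epsilon$. If the labeler follows a fixed rule and can be polled at chosen points, the exponent in our algorithm drops to an absolute constant.

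## 1 Introduction

Labels are seldom missing at random. An annotator may skip the examples that look difficult, and a user may tag only the photographs that look interesting. Syed and Taskar [1] modeled such behavior by a labeler who may withhold information arbitrarily but is otherwise truthful. They proposed to minimize the loss against the worst labeling that the revealed information permits, and showed that, under their assumptions, this pessimistic objective nearly determines the achievable 0-1 error.

Part of the appeal of this model is that it seems easier than malicious label noise. Their analysis does not decide whether it is. Their lower bound concerns the 0-1 loss, while their efficient algorithm needs a convex loss.

The question is already present for noise-free linear classification. Any classifier that fits the revealed labels is within a factor of two of the pessimistic optimum, and finding one requires no unlabeled data. Everything that semi-supervised learning can add to this guarantee lies within that factor. *We ask how much computation it takes to gain any of it.*

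We give three answers.

- For general distributions, any constant factor below two is NP-hard, whatever form the predictor takes. With three classes and ambiguous labels, every finite factor is NP-hard.
- For Gaussian data, we can come within $O(\epsilon)$ of the optimum in time $d^{O(1+\eta^2/\epsilon^2)}$, for fixed $\epsilon$ and fixed erasure rate $\eta\le1/4$. For $\epsilon\le\eta/100$, statistical query learners need an exponent of the same order.
- For Gaussian data and a labeler with a fixed rule, interactive polling removes the dependence of the exponent on $\eta$ and $\epsilon$. Polling was proposed as a research direction in [1].

**Related Work:** Kääriäinen [2] used unlabeled data to locate the center of the version space, and Balsubramani and Freund [3] solved a pessimistic game with explicit linear constraints on the labels. The factor two for consistent estimates is classical [4]. Recent work determines optimal error rates under adversarial noise [5] and the statistical cost of adversaries that add correctly labeled examples [6, 7]. We know of no earlier computational threshold for the pessimistic benchmark with erased labels.

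When the labeler lies, proper learning of linear classifiers is NP-hard [8]. Hardness for unrestricted predictors has been derived from average-case assumptions [9], and there are obstacles to deriving it from P ≠ NP [10]. Our setting differs because the learner must predict labels that it never sees, so memorization fails even on a small domain. Our reductions combine an encoding of independent sets in the style of Amaldi and Kann [11], the hypergraph gap theorem of [12], and Selman's selector argument [13]. The three-class gadget is essentially that of Blum and Rivest [14].

The work closest to our Gaussian results is that of Diakonikolas, Ren and Zarifis [15] on one-sided label noise. They hide a Gaussian tail by moment matching, and they search for a halfspace using moment tensors. We use both ideas, but our learner has to account for *every* consistent classifier. We also use hidden-direction lower bounds [16], singular vectors of Hermite tensors [17], localization to a slab [18], and gradient estimation from queries [19].

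## 2 Learning Framework

A *linear classifier* is a function $h_w$, with $w\in\mathbb R^d\setminus\{0\}$, that equals $+1$ when $w\cdot x>0$ and $-1$ otherwise. Training examples $x_1,\dots,x_m$ are drawn i.i.d. from a distribution $\mathcal D$, which the learner knows. Their labels are $y_i=h^*(x_i)$ for a fixed, unknown linear classifier $h^*$.

The labeler chooses a set $I\subseteq[m]$. The learner sees all the examples, and the labels $y_i$ for $i\in I$. The *version space* $V$ is the set of linear classifiers that agree with these labels.

A *predictor* is a function $p:\mathbb R^d\to[0,1]$ giving the probability of predicting $+1$. Classifiers are a special case. For a classifier $h$ and a set $U$ of classifiers, define

$$\mathrm{err}(p,h)=E_{\mathcal D}\big|p(x)-\mathbf 1\{h(x)=+1\}\big|,\qquad \mathrm{rad}(U)=\inf_p\ \sup_{h\in U}\mathrm{err}(p,h).$$

The learner's error is $\mathrm{err}(p,h^*)$, and the benchmark is $\mathrm{OPT}=\mathrm{rad}(V)$. A polynomial-time learner may be randomized, and may output any predictor whose predictions can be sampled in polynomial time.

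To recover the objective of [1], let $\mathcal D$ be the empirical distribution. Let the label regularization function $R$ be zero on the convex hull of the labelings produced by $V$, and infinite elsewhere. Then $\sup_{h\in V}\mathrm{err}(p,h)$ is their pessimistic 0-1 loss $\max_{\mathbf q}(E_{\hat{\mathbf x},\mathbf q}[L]-R(\mathbf q))$.

### 2.1 Examples of Labelers

An *adaptive* labeler of rate $\eta$ inspects the whole training set and erases at most $\eta m$ labels.

An *oblivious* labeler of rate $\eta$ erases the label of each example $x$ independently with some probability $e(x)$, where $E_{\mathcal D}[e(x)]\le\eta$. The learner does not know the function $e$.

The case most favorable to the learner is a *table*. Here $\mathcal D$ has finite support, and each point is either always labeled or always erased. The learner receives the points, their probabilities and the unerased labels, and $V$ is the set of classifiers that fit those labels. No statistical uncertainty remains. Every member of $V$ produces the same table, so $\mathrm{OPT}$ is exactly the minimax expected error.

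## 3 Upper and Lower Bounds

We begin with the elementary upper bound. All proofs are in the supplement that follows the references.

**Theorem 1.** *Every $h\in V$ has error at most $2\cdot\mathrm{OPT}$, and one can be found by linear programming. On tables with erased mass at most $\eta$ and $\mathrm{OPT}\le\rho$, a polynomial-time learner that knows $\eta$ and $\rho$ attains error at most $\min\{2\rho,\eta/2\}$.*

The next theorem matches this bound for every choice of the two parameters.

**Theorem 2.** *Fix rationals $\eta\in(0,1)$ and $\rho,\theta>0$. Consider the tables with erased mass at most $\eta$ in which some member of $V$ has error at most $\rho$ against every member of $V$. Unless NP = RP, no polynomial-time learner has expected error at most*

$$\min\{2\rho,\eta/2\}-\theta$$

*for all such tables and all $h^*\in V$.*

These tables have $\mathrm{OPT}\le\rho$. So for each $C<2$ there is a constant $\epsilon>0$ for which error $C\cdot\mathrm{OPT}+\epsilon$ is intractable. When $\rho\le\eta/4$, a learner that discards the unlabeled data already has the best guarantee available in polynomial time. The obstacle is not one of representation, since a linear classifier achieves $\rho$ and the learner may output anything.

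Ambiguous labels are harder than erased ones. With three classes, a linear classifier predicts $\arg\max_y w_y\cdot x$, with ties going to the largest label. An *ambiguous table* gives each point a set of one or two labels containing the true one. We define $V$ and $\mathrm{OPT}$ as before, using the probability of misclassification.

**Theorem 3.** *Fix rationals $\eta\in(0,1)$ and $\rho,\theta>0$. Consider three-class ambiguous tables with $\mathrm{OPT}\le\rho$ in which the points with two labels have mass at most $\eta$. Unless NP = RP, no polynomial-time learner has expected error at most $\eta/2-\theta$ for all such tables and all $h^*\in V$.*

Guessing within each label set gives error at most $\eta/2$. By Theorem 3, this is the best efficient guarantee however small the constant $\rho$ is.

These reductions use specially designed distributions. We next show that the factor two also appears for Gaussian data, where the labeler alone creates the difficulty. An *observation* is a pair $(x,\ell)$, where $\ell$ is either the label or a mark of erasure. A *statistical query* of tolerance $\tau$ [20] names a function from observations to $[-1,1]$ and receives its expectation up to an error of $\tau$.

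**Theorem 4.** *Fix $\eta\in(0,1)$ and an integer $k\ge1$, and let $\rho=\frac1{2\pi}\arctan\frac{\eta}{6\sqrt k}$. For every $d\ge3$ and $\mathcal D=N(0,I_d)$, there is a family of true classifiers, each with an oblivious labeler of rate $\eta$, with the following properties.*

*(a) For all $\theta,\delta>0$ there is a constant $C$, independent of $d$, such that for every member of the family and every $m\ge Cd$, we have $\mathrm{OPT}\le\rho+\theta$ with probability at least $1-\delta$.*

*(b) Every learner that uses only $N$ statistical queries of tolerance $\tau$ has, for some member of the family and some valid answers, expected error at least*

$$2\rho-\frac N\tau\left(\frac{k}{d-1}\right)^{k/4}.$$

Thus $O(d)$ examples contain enough information to attain error close to $\rho$, while a statistical query learner needs $N/\tau=\Omega(d^{k/4})$ to improve on $2\rho$ by any constant.

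To express this in terms of excess error, let $\epsilon\le\eta/100$ and $k=\lfloor(\eta/(100\epsilon))^2\rfloor$. Then $\rho\ge\eta/(48\sqrt k)>2\epsilon$, and part (a) gives $\mathrm{OPT}\le\rho+\epsilon/2$. Error $\mathrm{OPT}+\epsilon$ therefore requires $N/\tau=d^{\Omega(\eta^2/\epsilon^2)}$ as $d\to\infty$. For constant $\eta$, this is the exponent known for agnostic learning of Gaussian halfspaces [21], although here every revealed label is correct.

## 4 Algorithm

Throughout this section and the next, $\mathcal D=N(0,I_d)$. We use exact real arithmetic, and treat singular value decomposition and projection onto a polyhedral cone as polynomial-time operations. Let

$$W=\{w:\ y_i\,w\cdot x_i\ge0\ \text{ for all } i\in I\}.$$

Almost surely, the true weight vector satisfies these inequalities strictly. The weight vectors of $V$ are then dense in $W$, so $W\setminus\{0\}$ and $V$ give the same worst-case errors.

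Our plan is to approximate all of $W$ by a list whose size does not depend on $d$, and then to play the pessimistic game against that list. The list is built by a branching search, directed by the following matrices.

**Definition 1** (Guide). *Fix $\epsilon\in(0,1)$, and let $\|c\|\le1$. A matrix $M$ with $d$ rows is a $(B,\kappa)$-guide at $c$ if $\|M\|_F\le B$ and*

$$\|M^T(c-w)\|\ge\kappa\|c-w\|$$

*for every unit vector $w\in W$ with $\|c-w\|>\epsilon$.*

---
**Algorithm 1** NET: Narrowing by Erased Tails

1. **Given:** Constants $\epsilon,B,\kappa$, and a subroutine returning a matrix $M_c$ for each $c$.
2. Set $\gamma=\kappa/(2B)$, $J=\lceil4B^2/\kappa^2\rceil$ and $\mathcal C_0=\{0\}$.
3. For $t=1,\dots,\lceil(\gamma\epsilon)^{-2}\rceil$, form all points $c\pm\gamma\epsilon v$, where $c\in\mathcal C_{t-1}$ and $v$ is among the top $\min\{J,d\}$ left singular vectors of $M_c$. Let $\mathcal C_t$ be their projections onto the unit ball.
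4. Normalize the nonzero points of $\bigcup_t\mathcal C_t$. Let $\mathcal N$ be the set of classifiers $h_c$ given by those normalized points $c$ that are within distance $\epsilon$ of $W$.
5. **Return:** A predictor $p$ with $\max_{h\in\mathcal N}\mathrm{err}(p,h)\le\mathrm{rad}(\mathcal N)+\epsilon$.
---

**Theorem 5.** *Fix $\eta\in(0,1/4]$ and $\epsilon,\delta\in(0,1)$, and let $K=2\lfloor16\eta^2/\epsilon^2\rfloor+3$. There are a constant $C=C(\eta,\epsilon,\delta)$ and an implementation of Algorithm 1, running in time $C\cdot\mathrm{poly}(m)$, with the following guarantee. If $m\ge Cd^{2K}$, then with probability at least $1-\delta$, for every adaptive labeler of rate $\eta$,*

$$\sup_{h\in V}\mathrm{err}(p,h)\le\mathrm{OPT}+2\epsilon.$$

The guides come from moments. Consider the labeled examples in the slab $|c\cdot x|\le4\eta$, which is too heavy for the labeler to erase. If $w\in W$ is more than $\epsilon$ from $c$, then each vector $y_ix_i$ in the slab has coordinate at most $4\eta/\epsilon$ in the direction of $c-w$. A Gaussian tail is therefore missing in that direction. Moments of order $O(1+\eta^2/\epsilon^2)$ detect its absence, and Theorem 4 shows that the labeler can conceal it from moments of much lower order.

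## 5 Polling the Labeler

Suppose now that the labeler is oblivious and that the learner may *poll* it at any point $x$. The labeler follows its usual rule, returning $h^*(x)$ with probability $1-e(x)$ and nothing otherwise. We still define $V$ and $\mathrm{OPT}$ from the training set.

**Theorem 6.** *Fix $\eta\in(0,1/4]$ and $\epsilon,\delta\in(0,1)$. There are a constant $C=C(\eta,\epsilon,\delta)$ and an implementation of Algorithm 1 that makes at most $Cd^2$ polls and runs in time $C\cdot\mathrm{poly}(m,d)$, where the degree of the polynomial is an absolute constant. For every oblivious labeler of rate $\eta$ and every $m\ge Cd$, its output satisfies $\sup_{h\in V}\mathrm{err}(p,h)\le\mathrm{OPT}+2\epsilon$ with probability at least $1-\delta$.*

On the instances of Theorem 4, two classifiers at distance $2\rho$ fit every answer that the labeler can give. Polling therefore cannot bring the minimax error below $\rho$, which ordinary examples already approach. Its benefit on these instances is computational.

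## 6 Future Work

Our Gaussian lower bound applies only to statistical query learners, and it would be valuable to derive it from a cryptographic assumption. The constants in Theorems 5 and 6 are large, and we do not know whether they can be made singly exponential in a polynomial of $1/\epsilon$. It is also open whether Theorem 5 extends to all log-concave distributions, or to ambiguous labels under the Gaussian distribution.

## Supplement

### A Proofs of Theorems 1–3

**Proof of Theorem 1.** For $h,h^*\in V$ and any predictor $p$, the triangle inequality gives $\mathrm{err}(h,h^*)\le\mathrm{err}(p,h)+\mathrm{err}(p,h^*)$. Hence $\mathrm{err}(h,h^*)\le2\cdot\mathrm{OPT}$.

To find $h$, take a nonzero solution of the system with $w\cdot x\ge1$ on revealed positives and $w\cdot x\le0$ on revealed negatives. On a table, the learner can instead copy the revealed labels and predict by a fair coin elsewhere. This has error at most $\eta/2$. ∎

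The hardness proofs use two facts. A set of vertices in a hypergraph is *independent* if it contains no edge.

**Gap theorem** [12]. *For every $\gamma>0$ there are an integer $r$ and a polynomial-time map from CNF formulas to hypergraphs with edges of size at most $r$ and vertex weights summing to one, with the following property. A satisfiable formula yields an independent set of weight at least $1-\gamma$. An unsatisfiable formula yields no independent set of weight greater than $\gamma$.*

**Lemma 1** (after [13]). *Let $c>0$ be a constant. Suppose a randomized polynomial-time procedure receives a CNF formula and one of its variables. Suppose that, whenever exactly one value of the variable leaves the formula satisfiable, the procedure returns that value with probability at least $1/2+c$. Then NP = RP.*

*Proof.* Amplify the success probability by majority vote, and use the procedure to fix the variables one at a time. With high probability a satisfiable formula remains satisfiable throughout, because either answer is acceptable when both values work. Accept only if the final assignment satisfies the formula. ∎

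In both reductions, we stop the learner at its time bound and answer arbitrarily if it has not finished.

**Proof of Theorem 2.** Replacing $\rho$ by $\min\{\rho,\eta/4\}$ leaves the error bound unchanged and can only shrink the set of tables. So assume $\rho\le\eta/4$. Put $\gamma=\theta/5$ and $\eta'=\rho/(1/4+\gamma)\le\eta$.

*Construction.* Given a formula and a variable, apply the gap theorem to the two restricted formulas. This gives vertex-disjoint hypergraphs $G_1,G_2$ with vertex weights $\mu_1,\mu_2$. Use one coordinate for each vertex, and one further coordinate numbered $0$. The table contains:

- the point $\mathbf e_0$, labeled $+1$;
- the point $\sum_{v\in f}\mathbf e_v$ for each edge $f$, labeled $-1$;
- two erased points $\mathbf e_v-\mathbf e_0$ and $\mathbf e_v-3\mathbf e_0$ for each vertex $v$ of $G_b$, each of mass $\eta'\mu_b(v)/4$.

The labeled points share the remaining mass $1-\eta'$ equally. The erased points of $G_b$ form *block* $b$, which has mass $\eta'/2$.

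*The version space.* Every $h_w\in V$ has $w_0>0$, so we scale to $w_0=1$. The two points of a vertex then receive the labels $(-,-)$, $(+,-)$ or $(+,+)$. The vertices that receive a plus have $w_v>1$, so the edge constraints force them to form an independent set.

Suppose that exactly one restriction is satisfiable, say the first. Let $S$ be an independent set of $G_1$ with $\mu_1(S)\ge1-\gamma$. For $s\in\{2,4\}$, let $h^{(s)}$ have weight $1$ on coordinate $0$, weight $s$ on $S$, and weight $-4r$ on all other vertices of both hypergraphs. Each edge has a vertex outside $S$, so its weights sum to at most $4(r-1)-4r<0$. Both classifiers therefore belong to $V$.

Compare $h^{(2)}$ with any $h\in V$. On a vertex of $S$, the classifier $h^{(2)}$ gives $(+,-)$, which differs from every possible pattern in at most one place. On block 2 it is always negative, while $h$ gives a plus only on vertices of total weight at most $\gamma$. Hence

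$$\mathrm{err}(h^{(2)},h)\le\frac{\eta'}2\Big(\frac12+\gamma\Big)+\frac{\eta'}2\gamma=\rho .$$

The table thus meets the conditions of the theorem.

*Using the learner.* Apply the learner's guarantee with $h^*=h^{(4)}$. The reduction does not need to know $h^{(4)}$, because the table is the learner's entire input. Let $p_b$ be the probability that the learner predicts $+1$ on a point drawn from $\mathcal D$ conditioned on block $b$. Then

$$\frac{\eta'}2\,(1-\gamma-p_1+p_2)\ \le\ E[\mathrm{err}(p,h^{(4)})]\ \le\ 2\rho-\theta=\frac{\eta'}2(1+4\gamma)-\theta .$$

It follows that $p_1-p_2\ge2\theta/\eta'-5\gamma\ge\theta$.

Now choose a block uniformly and draw a point from it. Select that block if the prediction is $+1$, and the other block otherwise. The satisfiable restriction is selected with probability $(1+p_1-p_2)/2\ge(1+\theta)/2$, and Lemma 1 applies. ∎

**Proof of Theorem 3.** Given a formula and a variable $z$, create a vertex for every literal, and one special vertex. Create an edge for each pair of complementary literals. For each clause, create an edge consisting of its literals and the special vertex.

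Give the special vertex color 2, and read color 1 as "true". The 2-colorings with no monochromatic edge then correspond exactly to the satisfying assignments.

Give $\mathbf e_v$ the label set $\{1,2\}$ for each literal $v$, and the set $\{2\}$ for the special vertex. Give $\sum_{v\in f}\mathbf e_v$ the set $\{3\}$ for each edge $f$. With $\gamma=\min\{\rho,\theta,\eta/2\}$, put mass $\eta-\gamma$ on $\mathbf e_z$, total mass $\gamma$ on the other literals, and total mass $1-\eta$ on the remaining points.

If a member of $V$ gives $\mathbf e_v$ the label $y\in\{1,2\}$, then $(w_y-w_3)_v>0$. A monochromatic edge therefore could not receive label 3. So every member of $V$ encodes a satisfying assignment.

Conversely, take a valid coloring and let $r$ be the largest edge size. Set $w_3=0$. For $y\in\{1,2\}$, set $(w_y)_v=1$ if $v$ has color $y$, and $(w_y)_v=-r$ otherwise. This classifier belongs to $V$.

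Suppose exactly one value of $z$ leaves the formula satisfiable. Then $V$ is nonempty and its members agree at $\mathbf e_z$, so $\mathrm{OPT}\le\gamma\le\rho$. A learner with expected error at most $\eta/2-\theta$ mislabels $\mathbf e_z$ with probability at most $(\eta/2-\theta)/(\eta-\gamma)\le(1-\theta)/2$. Lemma 1 applies. ∎

### B Standard Facts

Let $Z$ be a standard Gaussian variable, and let $H_0=1,H_1,\dots$ be the orthonormal Hermite polynomials. We use the following standard facts; see [22] for Hermite analysis and hypercontractivity.

**(H1)** $E[ZH_{n-1}(Z)H_n(Z)]=\sqrt n$ and $E[ZH_n(Z)^2]=0$.

**(H2)** If $Z,Z'$ are jointly Gaussian and standard with correlation $s$, then $E[H_i(Z)H_j(Z')]=s^j\,\mathbf 1\{i=j\}$.

**(H3)** A polynomial $G$ of degree at most $j$ in Gaussian variables satisfies $\|G\|_4\le3^{j/2}\|G\|_2$. By Hölder's inequality, $\|G\|_2\le3^j\|G\|_1$.

**(H4)** There are symmetric order-$j$ tensors $\mathbf H_j(x)$, polynomial of degree $j$ in $x$, such that $\langle\mathbf H_j(x),u^{\otimes j}\rangle=H_j(u\cdot x)$ for unit $u$. They satisfy $\mathbf H_j(-x)=(-1)^j\mathbf H_j(x)$. For symmetric $A$ and $x\sim N(0,I_d)$, we have $E\langle\mathbf H_j(x),A\rangle^2=\|A\|_F^2$.

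**(H5)** $H_j\big((s+s')/\sqrt2\big)=2^{-j/2}\sum_{l=0}^j\binom jl^{1/2}H_l(s)H_{j-l}(s')$.

Under $N(0,I_d)$, the error $\mathrm{err}(h_w,h_{w'})$ equals the angle between $w$ and $w'$ divided by $\pi$.

We also use *uniform convergence* [23]. For a class of events of VC dimension $O(d)$, and any fixed accuracy and confidence, $O(d)$ samples make all empirical frequencies accurate simultaneously.

### C Proof of Theorem 4

Put $T=3\sqrt k$, $a=\eta/2$ and $t=a/T$, so that $2\rho=\arctan(t)/\pi$. Let $\beta_j=2^{-j}$. We first show that a tail can be erased without affecting low moments.

**Lemma 2.** *For each $j\ge1$ there is a function $\varphi_j:\mathbb R\to[0,1]$ that equals $1$ on $(jT,\infty)$, is at most $2\beta_j$ elsewhere, and satisfies $E[\varphi_j(Z)G(Z)]=\beta_jE[G(Z)]$ for every polynomial $G$ of degree less than $k$.*

*Proof.* Let $A=(jT,\infty)$, so that $\Pr[Z\in A]\le e^{-9j^2k/2}$. By Cauchy–Schwarz, (H3) and $e^{9/4}>9$,

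$$E[|G|\mathbf 1_A]\le3^{k-1}e^{-9j^2k/4}\|G\|_1\le9^{-j}\|G\|_1\le\tfrac12\beta_j\|G\|_1 .$$

Hence $E[|G|\mathbf 1_A]\le\beta_jE[|G|\mathbf 1_{A^c}]$.

View the polynomials of degree less than $k$ as a subspace of the Gaussian space $L^1(A^c)$. On this subspace, the functional $G\mapsto(1-\beta_j)E[G\mathbf 1_A]$ has norm at most $\beta_j$. By the Hahn–Banach theorem it equals $G\mapsto E[fG\mathbf 1_{A^c}]$ for some $f$ with $|f|\le\beta_j$.

Set $\varphi_j=1$ on $A$ and $\varphi_j=\beta_j-f$ on $A^c$. Then

$$E[\varphi_jG]=E[G\mathbf 1_A]+\beta_jE[G\mathbf 1_{A^c}]-(1-\beta_j)E[G\mathbf 1_A]=\beta_jE[G].\qquad∎$$

**The family.** Write $x=(x_0,g)$ with $g\in\mathbb R^{d-1}$. For each unit vector $u\in\mathbb R^{d-1}$, the true weight vector is $w_u=(1,-tu)$. Let $z=\mathrm{sign}(x_0)\,u\cdot g$, which is a standard Gaussian independent of $x_0$.

The labeler always erases when $|x_0|\le a$. In *shell* $j\ge1$, defined by $ja<|x_0|\le(j+1)a$, it erases with probability $\varphi_j(z)$. The central slab and each shell have mass at most $a$. The erasure rate is therefore at most $a+a\sum_j\beta_j=\eta$.

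If a label is revealed in shell $j$, then $z\le jT$, and so

$$\mathrm{sign}(x_0)\,w_u\cdot x=|x_0|-tz>ja-jtT=0 .$$

Every revealed label thus equals $\mathrm{sign}(x_0)$.

**Part (a).** Let $\mathrm{viol}(w)$ be the probability that a label is revealed and $h_w$ contradicts it. Write a unit vector as $w=(w_0,-su+v)$ with $v\perp u$. Then $\mathrm{viol}(w)$ is a continuous function of $(w_0,s,\|v\|)$, and this function does not depend on $d$ or $u$.

In shell 2, labels with $z\le2T$ are revealed with probability at least $1/2$. So $\mathrm{viol}(w)=0$ implies

$$w_0b-sz+\|v\|z'\ge0\quad\text{for all } b\in[2a,3a],\ z\le2T,\ z'\in\mathbb R .$$

This forces $v=0$ and $0\le s\le tw_0$. In other words, $w$ lies on the arc from $(1,0)$ to $w_u/\|w_u\|$, whose length is $2\pi\rho$.

By compactness, there is a $\nu>0$, independent of $d$, such that $\mathrm{viol}(w)\ge\nu$ whenever $w$ is at angle at least $\pi\theta$ from the arc. For $m\ge Cd$, uniform convergence excludes all such $w$ from $V$ with probability at least $1-\delta$. The midpoint of the arc then has error at most $\rho+\theta$ against every member of $V$.

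**Part (b).** Let $\mathcal P_u$ be the distribution of an observation. Define $\mathcal P_0$ in the same way, but with the constant erasure probability $\beta_j$ in shell $j$ and with revealed label $\mathrm{sign}(x_0)$.

Let $L_u=d\mathcal P_u/d\mathcal P_0-1$. It vanishes on the central slab. In shell $j$ it equals $(\varphi_j(z)-\beta_j)/\beta_j$ on erased observations, and $-(\varphi_j(z)-\beta_j)/(1-\beta_j)$ on revealed ones. Hence

$$E_{\mathcal P_0}[L_uL_{u'}]=\sum_j\Pr[\text{shell }j]\ \frac{E[(\varphi_j(Z)-\beta_j)(\varphi_j(Z')-\beta_j)]}{\beta_j(1-\beta_j)},$$

where $Z$ and $Z'$ have correlation $u\cdot u'$.

By Lemma 2, the Hermite expansion of $\varphi_j-\beta_j$ has no terms of degree below $k$. Since $\varphi_j$ takes values in $[0,1]$ and has mean $\beta_j$, its variance is at most $\beta_j(1-\beta_j)$. Now (H2) gives

$$|E_{\mathcal P_0}[L_uL_{u'}]|\le|u\cdot u'|^k .$$

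Let $u,u'$ be independent and uniform on the sphere. Then $E(u\cdot u')^{2k}\le(2k-1)!!/(d-1)^k\le(k/(d-1))^k$. For a query $f$, let $\Delta(u)=E_{\mathcal P_u}f-E_{\mathcal P_0}f$, and let $\sigma(u)$ be its sign. Applying Cauchy–Schwarz twice,

$$E_u|\Delta(u)|=E_{\mathcal P_0}\big[f\,E_u[\sigma(u)L_u]\big]\le\big(E|u\cdot u'|^k\big)^{1/2}\le\Big(\frac k{d-1}\Big)^{k/4}.$$

Run the learner with every query answered by its expectation under $\mathcal P_0$. The queries and the output $p$ of this run are independent of $u$. Now consider a valid oracle for $\mathcal P_u$ that gives these answers whenever they are within tolerance. By Markov's inequality and a union bound, it produces the same run except with probability at most $(N/\tau)(k/(d-1))^{k/4}$.

It remains to show that $E_u\,\mathrm{err}(p,h_{w_u})\ge2\rho$ for every fixed $p$. For $x_0\ne0$, let $q(x)=\Pr_u[h_{w_u}(x)\ne\mathrm{sign}(x_0)]$. The directions $u$ and $-u$ cannot both change the label, so $q(x)\le1/2$. Any prediction at $x$ that is independent of $u$ is therefore wrong with probability at least $q(x)$. Finally, $E[q(x)]=\arctan(t)/\pi=2\rho$.

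Errors lie in $[0,1]$, so the claimed bound holds on average over $u$, and hence for some $u$. ∎

### D Proof of Theorem 5

**Lemma 3.** *If each matrix $M_c$ used by Algorithm 1 is a $(B,\kappa)$-guide at $c$, then its output satisfies $\sup_{h\in V}\mathrm{err}(p,h)\le\mathrm{OPT}+2\epsilon$. The number of subroutine calls and the size of $\mathcal N$ are bounded in terms of $B,\kappa,\epsilon$ alone.*

*Proof.* Each point has at most $2J$ children, and the depth of the search depends only on $B,\kappa,\epsilon$. This gives the size bounds.

Fix a unit vector $w\in W$ and a point $c$ with $\|c-w\|>\epsilon$. Put $u=(c-w)/\|c-w\|$. Let $\sigma_l$ and $v_l$ be the singular values and left singular vectors of $M_c$. For $l>J$ we have $\sigma_l^2\le B^2/J\le\kappa^2/4$. Therefore

$$\kappa^2\le\sum_l\sigma_l^2(v_l\cdot u)^2\le B^2\max_{l\le J}(v_l\cdot u)^2+\kappa^2/4 .$$

So one of the signed vectors $v=\pm v_l$ used by the algorithm has $v\cdot u\ge\gamma$. For this vector,

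$$\|c-\gamma\epsilon v-w\|^2\le\|c-w\|^2-2\gamma^2\epsilon\|c-w\|+\gamma^2\epsilon^2\le\|c-w\|^2-\gamma^2\epsilon^2 .$$

Projection onto the unit ball does not increase the distance to $w$. The search starts at distance $1$ from $w$, so it generates some $c$ with $\|c-w\|\le\epsilon$. This $c$ is nonzero and at angle at most $\arcsin\epsilon$ from $w$, so it survives line 4.

Conversely, every point that survives line 4 is at angle at most $\arcsin\epsilon$ from a nonzero vector of $W$. Since $\arcsin(\epsilon)/\pi\le\epsilon/2$, the sets $\mathcal N$ and $V$ are at Hausdorff distance at most $\epsilon/2$ in error. Hence

$$\sup_{h\in V}\mathrm{err}(p,h)\le\mathrm{rad}(\mathcal N)+\tfrac32\epsilon\le\mathrm{OPT}+2\epsilon .\qquad∎$$

**Implementing line 5.** The classifiers in $\mathcal N$ divide $\mathbb R^d$ into at most $2^{|\mathcal N|}$ cells. Averaging a predictor within each cell does not change its errors against $\mathcal N$. Compute the cell probabilities to total error $\epsilon/2$ by numerical integration in the span of the weight vectors, whose dimension is at most $|\mathcal N|$. Then solve the resulting minimax linear program, whose size does not depend on $d$.

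It remains to construct guides. For the rest of the supplement, let $T=4\eta/\epsilon$ and $n=\lfloor T^2\rfloor+1$, so that $K=2n+1$. Define

$$F(s)=(s-T)\big(H_{n-1}(s)+H_n(s)\big)^2=\sum_{j=0}^Kb_jH_j(s).$$

By (H1), $b_0=E[F(Z)]=2(\sqrt n-T)>0$. Let $\kappa_0=\min\{1,\ b_0/\sum_{j\ge1}|b_j|\}$.

The polynomial $F$ has positive Gaussian mean but is nonpositive on $(-\infty,T]$. If $\|c-w\|>\epsilon$ and $u=(c-w)/\|c-w\|$, then for every vector $z$,

$$|c\cdot z|\le4\eta\ \text{ and }\ w\cdot z\ge0\quad\Longrightarrow\quad u\cdot z\le T\quad\Longrightarrow\quad F(u\cdot z)\le0. \tag{1}$$

**Two properties of the training set.** For $m\ge Cd^{2K}$, the following hold together with probability at least $1-\delta$. Neither involves the labeler.

(i) For every $c$ with $\|c\|\le1$, at least $2\eta m$ examples satisfy $|c\cdot x_i|\le4\eta$.

(ii) For every $1\le j\le K$ and every symmetric tensor $A$, we have $\frac1m\sum_i\langle\mathbf H_j(x_i),A\rangle^2\le2\|A\|_F^2$.

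For (i), the function $s\mapsto\Pr[|Z|\le s]$ is concave on $[0,\infty)$ and $4\eta\le1$. The slab therefore has mass at least $4\eta\Pr[|Z|\le1]\ge2.7\eta$, and uniform convergence applies.

For (ii), express $\mathbf H_j(x)$ in an orthonormal basis of symmetric tensors. There are at most $d^j$ coordinates, and by (H4) their second-moment matrix is the identity. By (H3), each entry of the empirical second-moment matrix has variance at most $9^j/m$. Its expected squared Frobenius distance from the identity is thus at most $(9d^2)^j/m$. Markov's inequality and a union bound over $j$ give (ii).

**The guide.** Given $c$, let $S=\{i\in I:|c\cdot x_i|\le4\eta\}$. By (i), $|S|\ge\eta m$ whatever the labeler does. Define

$$A_j=\frac1{|S|}\sum_{i\in S}\mathbf H_j(y_ix_i),\qquad j=1,\dots,K .$$

Flatten each $A_j$ into a $d\times d^{j-1}$ matrix, and let $M_c$ consist of these matrices placed side by side.

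For a symmetric $A$ of unit norm, Jensen's inequality, (H4) and (ii) give

$$\langle A_j,A\rangle^2\le\frac1{\eta m}\sum_{i=1}^m\langle\mathbf H_j(x_i),A\rangle^2\le\frac2\eta .$$

Hence $\|M_c\|_F\le\sqrt{2K/\eta}$.

Now let $w\in W$ be a unit vector with $\|c-w\|>\epsilon$, and let $u$ be as in (1). Apply (1) to $z=y_ix_i$ and average over $i\in S$. This gives

$$b_0+\sum_{j=1}^Kb_j\langle A_j,u^{\otimes j}\rangle\le0 .$$

So $|\langle A_j,u^{\otimes j}\rangle|\ge\kappa_0$ for some $j\ge1$. Because $u^{\otimes(j-1)}$ has unit norm, $\|M_c^Tu\|\ge\kappa_0$.

Thus $M_c$ is a $(\sqrt{2K/\eta},\kappa_0)$-guide at every $c$. It has at most $Kd^K\le Km$ entries. Lemma 3 now gives both the error bound and the running time. ∎

### E Proof of Theorem 6

We keep $F$, $K$ and $\kappa_0$, and construct a $d\times d$ guide from polls.

Choose $\nu>0$ with $\sqrt\nu\,\|F\|_2\le b_0\eta/4$. For $m\ge Cd$, uniform convergence shows that with probability at least $1-\delta/2$,

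$$\Pr[\text{the label } y \text{ of } x \text{ is revealed and } y\,w\cdot x<0]\le\nu\quad\text{for all } w\in W. \tag{2}$$

Assume (2), and fix $c$ with $\|c\|\le1$.

**A large Hermite coefficient.** A *test* at a point $z$ draws a uniform sign $\sigma$ and polls $\sigma z$. It returns $1$ if the answer is $\sigma$ and $|c\cdot z|\le4\eta$, and returns $0$ otherwise. Let $f(z)\in[0,1]$ be its mean. For $z\sim N(0,I_d)$ and any integrable function $\chi$,

$$E[f(z)\chi(z)]=\tfrac12E\big[\mathbf 1\{y\text{ is revealed},\ |c\cdot x|\le4\eta\}\,\chi(yx)\big].$$

In particular, $E[f]\ge(2.7\eta-\eta)/2\ge\eta/2$. By (2), we also have $E[f(z)\mathbf 1\{w\cdot z<0\}]\le\nu$ for every $w\in W$.

Let $w\in W$ be a unit vector with $\|c-w\|>\epsilon$, and let $u$ be as in (1). By (1) and Cauchy–Schwarz,

$$E[f(z)F(u\cdot z)]\le\sqrt\nu\,\|F\|_2\le b_0\eta/4 .$$

The term $b_0H_0$ contributes at least $b_0\eta/2$ to the left side. So for some $1\le j\le K$,

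$$|E[f(z)H_j(u\cdot z)]|\ge\kappa_0\eta/4. \tag{3}$$

**A matrix that detects it.** Let $g,\xi,\xi'$ be independent standard Gaussian vectors. Define

$$\mu(g)=E_\xi\Big[f\Big(\tfrac{g+\xi}{\sqrt2}\Big)\,\xi\Big],\qquad A=E_g\big[\mu(g)\mu(g)^T\big].$$

Bessel's inequality gives $\|\mu(g)\|\le1$, so $\|A\|_F\le1$.

Put $z=(g+\xi)/\sqrt2$. The conditional expectation of $(u\cdot\xi)H_{j-1}(u\cdot g)$ given $z$ depends only on $u\cdot z$. Computing its Hermite coefficients with (H5) shows that it equals $2^{-j/2}\sqrt j\,H_j(u\cdot z)$. By Cauchy–Schwarz and (3),

$$u^TAu\ \ge\ \big(E[(u\cdot\mu(g))H_{j-1}(u\cdot g)]\big)^2=j\,2^{-j}\big(E[f(z)H_j(u\cdot z)]\big)^2\ \ge\ \lambda,$$

where $\lambda=2^{-K}(\kappa_0\eta/4)^2$.

**Estimating the matrix.** Run independent tests at $(g+\xi)/\sqrt2$ and $(g+\xi')/\sqrt2$, and multiply $\xi\xi'^T$ by their two outcomes. This is an unbiased estimate of $A$, and its expected squared Frobenius norm is at most $d^2$.

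Let $M_c$ be the average of $\lceil4d^2/(\lambda^2\delta')\rceil$ independent estimates. By Markov's inequality, $\|M_c-A\|_F\le\lambda/2$ with probability at least $1-\delta'$. In that case $\|M_c\|_F\le2$, and $\|M_c^Tu\|\ge u^TM_cu\ge\lambda/2$ for all the directions $u$ above. So $M_c$ is a $(2,\lambda/2)$-guide at $c$.

With these constants, the number of calls made by Algorithm 1 is bounded in terms of $\eta$ and $\epsilon$. Use fresh polls for each call, and let $\delta'$ be $\delta/2$ divided by that bound. A union bound and Lemma 3 complete the proof. ∎
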